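# Differentially Private Prediction with Indefinite Kernels: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2013) showed that a learner holding $n$ records can efficiently and privately predict at exponentially many test points, using any bounded, efficiently computable positive semidefinite kernel. We determine what remains when the similarity function is indefinite or asymmetric. We assume only that it is an inner product of bounded feature vectors, which the learner does not know.

For similarity-weighted averages, constant $\epsilon\le1$ and $\delta=n^{-2}$, the number of test points that can be answered is $n^3$, up to polylogarithmic factors. We give a polynomial-time algorithm that answers $T$ adaptively chosen test points with error $\tilde O(T^{1/3}/n+1/\sqrt n)$, whereas independent noise gives $\tilde O(\sqrt T/n)$. It reads only the similarities between training and test points. Conversely, every such algorithm incurs constant error on some $O(n^3)$ test points. If one-way functions exist, so does every polynomial-time algorithm that is given a circuit for the similarity. When the test points arrive in one batch, we also determine the optimal error, up to polylogarithmic factors, for every rate of low-rank approximation of the similarity.

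## 1. Introduction

A kernel predictor is written in terms of its training points, which makes it hard to publish privately. Jain & Thakurta (2013) proposed publishing its predictions instead. For fixed privacy parameters, their interactive algorithm answers $T$ test points with error $O(\sqrt{\log T/n})$. It is efficient for every efficiently computable positive semidefinite (PSD) kernel. This is remarkable because, if one-way functions exist, no efficient private algorithm answers $n^{2+o(1)}$ arbitrary counting queries (Ullman, 2013).

Their algorithm uses two properties of a kernel. First, its values are inner products of bounded vectors. Second, evaluating it on two *test* points reveals the geometry of those vectors at no privacy cost.

With unlimited computation the first property is enough, since the learner can compute the vectors itself. But alignment scores, sigmoid kernels and learned query–document scores need not be PSD, or even symmetric. Such a similarity may well have a bounded factorization $s(x,z)=\langle u(x),v(z)\rangle$ that nobody knows how to compute. The learner then sees the geometry of the test points only through the private data.

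This raises a basic question about private prediction: *how much is hidden Hilbert-space structure worth to an efficient learner?* One might expect either exponentially many predictions, or only the $n^2$ given by composition. We show that the answer is $n^3$.

### 1.1. Contributions

Let $s$ take values in $[-1,1]$, and let $\gamma\ge1$ bound the squared norms in some factorization of $s$. The target is $f(z)=\frac1n\sum_j y_js(x_j,z)$. In this summary $\epsilon\le1$ is constant and $\delta\le T^{-1/2}$ is inverse polynomial in $nT$.

**Interactive:** We answer $T$ adaptive test points in polynomial time with error
$$\tilde O\Big(\frac{(\gamma^2T)^{1/3}}{n}+\frac{\gamma}{\sqrt n}\Big).$$
Privacy holds for every $s$ with values in $[-1,1]$. The factorization is needed only for accuracy. The result extends to predictors trained by regularized risk minimization.

**Batch:** When all test points are given together, the second term disappears. More generally, the error is $\tilde O(k/n)$ whenever all rows of the train–test matrix lie within distance $k$ of a $k$-dimensional subspace. The learner is given $k$, but not the subspace.

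**Lower bounds:** For $T$ above an absolute constant, error $\Omega(\min\{n,\sqrt T,(\gamma^2T)^{1/3}\}/n)$ is necessary, even in one batch. This is unconditional for learners that read only train–test values. For polynomial $T$ and assuming one-way functions, it holds for all polynomial-time learners given a circuit for $s$, even if $s$ is a difference of two PSD kernels with diagonals at most $\gamma/2$.

Thus for $1\le\gamma\le\sqrt n/\mathrm{polylog}(n)$, the threshold is $\tilde\Theta(n^3/\gamma^2)$ test points in both models.

The results are theoretical, and we have not optimized the logarithmic factors or the dependence on $\epsilon$. The lower bounds concern general-purpose learners and do not exclude better algorithms for a particular similarity.

## 2. Related work

Chaudhuri et al. (2011) and Rubinstein et al. (2012) release private predictors for translation-invariant kernels. Hall et al. (2013) add Gaussian process noise, whose covariance is the kernel on the test points. Backurs et al. (2024) treat several specific similarities. Non-private learning with indefinite similarities was developed by Ong et al. (2004) and Balcan et al. (2008).

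Factorization mechanisms (Nikolov et al., 2013; Edmonds et al., 2020) attain batch error $\tilde O(\gamma/n)$. They need a factorization valid for the whole data universe, and the general method of finding one takes time polynomial in the size of that universe. We know of no earlier general polynomial-time method that passes $n^2$ queries from the mere existence of a factorization.

Noise shaped by the data appears in Blocki et al. (2012) and in covariance-adaptive mean estimation (Brown et al., 2023; Kuditipudi et al., 2023), which also uses stable outlier removal. Those estimators require at least as many records as dimensions, whereas our dimension $T$ can be nearly $n^3$. Private subspace estimation (Singhal & Steinke, 2021) handles high dimensions under a spectral gap, which we do not assume.

We borrow several tools:

- Our scores solve a regularized version of the log-determinant program behind radial isotropic position (Barthe, 1998).
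- Dyadic noise comes from continual counting (Dwork et al., 2010; Chan et al., 2011).
- Retiring records individually, and the accounting in Lemma 10, follow the approach of Feldman & Zrnic (2021).
- The lower bound combines fingerprinting (Tardos, 2003; Bun et al., 2014) with encryption, as in Ullman (2013).

The new ingredients are the stability bound in Lemma 2(b), its use with dyadic noise on the training weights, and hard instances of small factorization norm.

## 3. Preliminaries

**Privacy:** Write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 1** (Differential privacy; see Dwork & Roth, 2014). *A learner is $(\epsilon,\delta)$-differentially private if, for every user strategy, the laws $P,Q$ of its answers on two data sets differing in one record satisfy $P\approx_{\epsilon,\delta}Q$.*

**Notation:** Throughout, $\epsilon,\delta\in(0,1]$ and
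$$L=\Big\lceil10\log_2\frac{2nT}{\epsilon\delta}\Big\rceil,\qquad \kappa_0=\frac{c_0\epsilon^2}{L^8},$$
where $c_0>0$ is a sufficiently small absolute constant. The notation $\tilde O$ hides powers of $L$. Algorithms are described over the reals. One-way functions are assumed secure against polynomial-size circuits.

## 4. Problem Formulation

A *similarity* is a function $s:\mathcal X\times\mathcal Z\to[-1,1]$. The learner holds records $(x_j,y_j)\in\mathcal X\times[-1,1]$, $j\in[n]$. For test points $z_1,\dots,z_T$, put
$$a_{jt}=y_js(x_j,z_t),\qquad f(z_t)=\frac1n\sum_{j=1}^na_{jt}.$$
The learner returns estimates $\hat f_t$ of $f(z_t)$. In the *interactive* model, $z_t$ may depend on earlier answers. In the *batch* model, all test points are supplied first. A *train–test learner* accesses $s$ only through the values $s(x_j,z_t)$ on its own records.

We consider two classes of similarities.

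- **Bounded factorization.** For $\gamma\ge1$, the class $\mathcal S_\gamma$ contains those $s$ with $s(x,z)=\langle u(x),v(z)\rangle$ in some Hilbert space, where $\|u(x)\|^2,\|v(z)\|^2\le\gamma$. It includes every similarity $K_+-K_-$ with $K_\pm$ PSD and $K_\pm(x,x)\le\gamma/2$.
- **Low-rank approximation.** For nonincreasing $\rho:\{1,2,\dots\}\to[0,1]$, the class $\mathcal S_\rho$ contains those $s$ that, for each $k$, are uniformly within $\rho(k)$ of a function of rank at most $k$.

The optimal errors will be governed by
$$k(\mathcal S_\gamma,T)=\min\{\sqrt T,(\gamma^2T)^{1/3}\},\qquad k(\mathcal S_\rho,T)=\min_{k\ge1}\max\{k,\sqrt T\rho(k)\}.$$

## 5. Interactive Model

**Example scenario:** A laboratory scores incoming sequences against its patients' sequences with an alignment program. The scores may have low-dimensional structure, but the laboratory has no feature map for them. It needs privacy whether or not that structure is present.

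**Main algorithmic idea:** We add Gaussian noise to the weight of each training record. This hides any row of $(a_{jt})$ that is close to a small-norm combination of the other rows, that is, any row of small leverage. Rows that are not hidden must be retired.

Two difficulties arise. A retirement changes later answers in a detectable way, so we draw separate weight noise for every dyadic block of time. Also, one row influences whether others retire, so we measure leverage by a score with controlled influence.

For rows $a_j\in\mathbb R^m$ and parameters $\kappa,\lambda>0$, define the *scores*
$$r=\arg\min_{r}\ \log\det\Sigma(r)+\frac\kappa2\|r\|_2^2,\qquad \Sigma(r)=\lambda I+\sum_je^{-r_j}a_ja_j^\top. \tag{1}$$
The objective is smooth and strongly convex, so gradient descent finds the scores to exponential accuracy in polynomial time.

**Lemma 2** (Scores). *Take at most $n$ rows in $[-1,1]^m$, with $m\le T$. Suppose $\kappa\lambda\ge1$ and $\kappa L\le1/2$.*

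*(a) $0\le r_j\le L$ for all $j$.*

*(b) Let $r'$ be the scores after deleting row $i$. Then*
$$\|r_{-i}-r'\|_2\le2\sqrt{\kappa L}\;r_i,$$
*and $|\log(r_j/r'_j)|\le6\sqrt\kappa L^{3/2}$ for every nonzero row $j\ne i$.*

*(c) $a_i^\top\big(\lambda I+\sum_{j\ne i}e^{-r_j}a_ja_j^\top\big)^{-1}a_i\le2\kappa r_ie^{r_i}$.*

*(d) If all rows are within distance $\Delta$ of a subspace of dimension at most $k$, then $\kappa\sum_{j\in D}r_j\le k+|D|\Delta^2/\lambda$ for every set $D$ of rows.*

*(e) If the rows come from a similarity in $\mathcal S_\gamma$, then $\|r\|_2^2\le4\gamma^2mL/(\kappa^2\lambda)$.*

By (b), a row's influence on all other scores is a small multiple of its own score. Its squared score therefore pays both for that influence and for the row's contribution to the noise covariance. Part (e) bounds the total payment.

**Algorithm 1** Interactive Prediction with Random Weights

*Input:* $T$ (rounded up to a power of two), $\epsilon,\delta$, and $\gamma\ge1$.

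1. Set $\kappa=\kappa_0$, $\lambda=(\gamma^2T)^{2/3}/\kappa$ and $R_1=[n]$.
2. For each dyadic block $I\subseteq[T]$, draw independent standard Gaussians $g_{I,j}$ for $j\in[n]$ and $\xi_{I,t}$ for $t\in I$.
3. For $t=1,\dots,T$:
   - Receive $z_t$ and output
   $$\hat f_t=\frac1n\Big[\sum_{j\in R_t}a_{jt}+\sum_{I\ni t}\Big(\sum_{j\in R_t}g_{I,j}a_{jt}+\sqrt\lambda\,\xi_{I,t}\Big)\Big].$$
   - For each dyadic block $I$ ending at $t$, compute the scores $r^I$ of the matrix with rows $R_t$ and columns $I$. Draw $N_{I,j}\sim\mathrm{Poisson}(L(r^I_j)^2)$ independently for $j\in R_t$.
   - Form $R_{t+1}$ by retiring from $R_t$ every $j$ with a nonzero draw.

**Theorem 3** (Privacy guarantee). *For every similarity, Algorithm 1 is $(\epsilon,\delta)$-differentially private against adaptive users.*

**Theorem 4** (Error bound). *If $s\in\mathcal S_\gamma$, then for every adaptive user, with probability at least $1-\delta/n$,*
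$$\max_t|\hat f_t-f(z_t)|=\tilde O\Big(\frac{(\gamma^2T)^{1/3}}{\epsilon^2n}+\frac\gamma{\sqrt n}\Big).$$

The weights may also be learned. Let $\mathcal Z=\mathcal X$, let $\ell$ be convex and $1$-Lipschitz in its first argument, and for $\mu>0$ put
$$f_w(z)=\frac1n\sum_jw_js(x_j,z),\qquad w^*=\arg\min_w\frac1n\sum_i\ell(f_w(x_i),y_i)+\frac\mu{2n}\|w\|_2^2.$$

**Corollary 5** (Trained predictors). *For constant $\epsilon$, there is an efficient $(\epsilon,\delta)$-private interactive learner, which also evaluates $s$ on pairs of training points, with the following guarantee. If $s\in\mathcal S_\gamma$, then with probability at least $1-\delta$ it answers all $T$ values $f_{w^*}(z_t)$ with error $\mu^{-1}\tilde O\big((\gamma^2T)^{1/3}/n+\gamma/\sqrt n\big)$.*

The proofs are in Appendices A and B.

## 6. Batch Model

With the whole matrix available, we can use less weight noise. We begin with very little, and pass the rows it fails to hide to a level with twice the variance. The bound on the number of remaining rows halves at each level. Write $a_j\in[-1,1]^T$ for row $j$.

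**Algorithm 2** Batch Prediction with Random Weights

*Input:* the rows $a_j$, the parameters $\epsilon,\delta$, and an integer $k\ge1$.

1. Set $h=\lceil\log_2n\rceil$ and $R_0=[n]$.
2. For $l=0,\dots,h$:
   - Set $\nu_l=2^{l-h}$, $\kappa_l=\kappa_0\nu_l$ and $\lambda_l=8k^2/\kappa_l$.
   - Compute the scores $r$ of the rows in $R_l$ with parameters $\kappa_l,\lambda_l$.
   - Set $\tilde r_j=r_j+N(0,1/(32L))$ independently, and $R_{l+1}=\{j\in R_l:\tilde r_j>1/2\}$.
   - With fresh standard Gaussians $g_j\in\mathbb R$ and $\xi\in\mathbb R^T$, set
   $$Y_l=\sum_{j\in R_l\setminus R_{l+1}}a_j+\sqrt{\nu_l}\Big(\sum_{j\in R_l}e^{-\tilde r_j/2}g_ja_j+\sqrt{\lambda_l}\,\xi\Big).$$
3. Output $\hat f=\frac1n\sum_lY_l$.

**Theorem 6** (Privacy guarantee). *For every similarity and every $k$, Algorithm 2 is $(\epsilon,\delta)$-differentially private.*

**Theorem 7** (Error bound). *Suppose all rows lie within Euclidean distance $k$ of a subspace of dimension at most $k$. Then with probability at least $1-\delta/n$,*
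$$\max_t|\hat f_t-f(z_t)|=\tilde O\big(k/(\epsilon^2n)\big).$$
*If $s\in\mathcal S$, where $\mathcal S$ is $\mathcal S_\gamma$ or $\mathcal S_\rho$, the hypothesis holds with $k=\lceil k(\mathcal S,T)\rceil$.*

The proofs are in Appendix C.

## 7. Lower Bounds

The *error* of a batch learner on a class is the supremum of $\mathbb E|\hat f_t-f(z_t)|$ over similarities in the class, data sets, test sequences and indices $t$. The bounds below apply to interactive learners as well, since they can process a batch.

**Theorem 8** (Lower bound). *Let $\mathcal S$ be $\mathcal S_\gamma$ or $\mathcal S_\rho$. Suppose $k(\mathcal S,T)\ge128$ and $\delta\le T^{-1/2}$, and put $m=\min\{n,\lfloor k(\mathcal S,T)/128\rfloor\}$. Consider learners that are $(1,\delta)$-private whenever $s\in\mathcal S$.*

*(a) Every such train–test learner has error greater than $m/(8n)$ on $\mathcal S$.*

*(b) Assume one-way functions exist and $T\le\mathrm{poly}(n)$. Every such polynomial-time learner that receives a circuit for $s$ has error greater than $m/(8n)$ on $\mathcal S$, for all large $n$.*

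*For $\mathcal S_\gamma$, both statements remain true on the subclass of symmetric similarities $K_+-K_-$ with $K_\pm$ PSD and $K_\pm(x,x)\le\gamma/2$.*

The proof is in Appendix D. Clipping the answers of our algorithms to $[-1,1]$ turns their guarantees into bounds on expected error, which gives the following.

**Corollary 9** (Optimal error). *In either setting of Theorem 8, with constant $\epsilon$, the optimal batch error is*
$$\tilde\Theta\big(\min\{1,\ k(\mathcal S,T)/n\}\big).$$
*For $\mathcal S_\gamma$ with $\gamma\le\sqrt n$ and $T\ge\gamma n^{3/2}$, this is also the optimal interactive error.*

For example, $\rho(k)=k^{-\beta}$ with fixed $\beta>0$ permits batches of $\tilde\Theta(n^{2+2\beta})$ test points. We do not determine the optimal interactive error for $\mathcal S_\rho$, or for $\mathcal S_\gamma$ when $T<\gamma n^{3/2}$.

Every member of $\mathcal S_1$ is the train–test block of a PSD kernel bounded by one. Part (a) therefore shows that the kernel evaluations between test points in Jain and Thakurta's algorithm are essential. With train–test values alone, exponentially many predictions become $\tilde\Theta(n^3)$.

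## A. Common Tools

### A.1. Scores

*Proof of Lemma 2.* By Cauchy–Binet, $\det\Sigma(r)$ is a nonnegative combination of exponentials of linear functions of $r$. Its logarithm is convex, so the objective (1) is $\kappa$-strongly convex. Define
$$H_{jl}=e^{-(r_j+r_l)/2}a_j^\top\Sigma(r)^{-1}a_l.$$
Then $0\preceq H\preceq I$, and the first-order condition is $H_{jj}=\kappa r_j$.

(a) We have $0\le\kappa r_j\le e^{-r_j}T/\lambda$. Hence $r_je^{r_j}\le T$, and so $r_j\le L$. In particular $H_{jj}\le\kappa L\le1/2$.

(b) Delete row $i$, keeping the other weights fixed. By Sherman–Morrison, $H_{jj}$ increases by $H_{ij}^2/(1-H_{ii})$. The gradient of the new objective at $r_{-i}$ therefore has entries $-H_{ij}^2/(1-H_{ii})$. Since $H_{ij}^2\le H_{ii}H_{jj}$ and $\sum_jH_{ij}^2\le H_{ii}$,
$$\sum_jH_{ij}^4\le\kappa L\,H_{ii}^2.$$
The gradient thus has norm at most $2\sqrt{\kappa L}\,\kappa r_i$, and strong convexity gives the first claim.

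For the second claim, deletion multiplies $H_{jj}$ by a factor in $[1,(1-\kappa L)^{-1}]$. Moving from $r_{-i}$ to $r'$ then changes $\log H_{jj}$ by at most $2\|r_{-i}-r'\|_\infty\le4\sqrt\kappa L^{3/2}$. The resulting value is $\kappa r'_j$, and the total change in the logarithm is at most $6\sqrt\kappa L^{3/2}$.

(c) By Sherman–Morrison, the left side equals $e^{r_i}H_{ii}/(1-H_{ii})$.

(d) With weights fixed, deleting the rows outside $D$ can only increase $H_{jj}$ for $j\in D$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with rows $e^{-r_j/2}a_j$, $j\in D$. These rows are still within $\Delta$ of the subspace, so
$$\sum_{j\in D}H_{jj}\le\sum_l\frac{\sigma_l^2}{\sigma_l^2+\lambda}\le k+\frac1\lambda\sum_{l>k}\sigma_l^2\le k+\frac{|D|\Delta^2}\lambda.$$

(e) Let $V$ be the operator whose $m$ columns are the vectors $v(z_t)$. Then $a_j=y_jV^*u(x_j)$ and $\|V\|_F^2\le\gamma m$. The $(k+1)$-st squared singular value of $V$ is at most $\gamma m/(k+1)$. Hence, for every $k\ge0$, all rows are within distance
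$$\Delta_k=\gamma\sqrt{m/(k+1)} \tag{2}$$
of a subspace of dimension at most $k$.

Apply (d) to the $d$ largest scores, with $k=\lfloor\gamma\sqrt{dm/\lambda}\rfloor$. Their sum is at most $2\gamma\sqrt{dm/\lambda}/\kappa$. So the square of the $d$-th largest score is at most $4\gamma^2m/(\kappa^2\lambda d)$. Sum over $d\le n$. □

### A.2. Privacy Accounting

Fix $\epsilon'\in(0,1]$ and put $\alpha=2L/\epsilon'$. The *cost* of a pair $P,Q$ of mutually absolutely continuous laws is the least $c\in[0,\infty]$ such that
$$\mathbb E_Q(dP/dQ)^b\le e^{\alpha^2c}\qquad\text{for }b\in\{\alpha+1,-\alpha\}.$$
The cost of a product is at most the sum of the costs.

**Lemma 10.** *Let $P,Q$ be laws of a finite sequence, and let $c_t$ be the cost of their conditional laws at step $t$, given the past. If $\sum_tc_t\le\epsilon'^2/(4L)$ with probability at least $1-\delta'$ under each law, then $P\approx_{\epsilon',\,\delta'+e^{-L}}Q$.*

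*Proof.* Let $\Lambda_t$ be the log-likelihood ratio of the first $t$ steps. Under $P$, the process $\exp(\alpha\Lambda_t-\alpha^2\sum_{t'\le t}c_{t'})$ is a nonnegative supermartingale. By Markov's inequality, the final ratio satisfies $\alpha\Lambda\le2L$, that is $\Lambda\le\epsilon'$, except with probability $\delta'+e^{-L}$. The same argument applies to $-\Lambda$ under $Q$. □

We use three cost bounds.

- **(C1)** $N(w,C)$ and $N(0,C)$ have cost at most $w^\top C^{-1}w$.
- **(C2)** If $0\le v\le1/(4\alpha)$, then $N(w,1+v)$ and $N(0,1)$ have cost $O(w^2+v^2)$.
- **(C3)** If $\alpha|\log(\mu/\mu')|\le1$, then $\mathrm{Poisson}(\mu)$ and $\mathrm{Poisson}(\mu')$ have cost $O((\sqrt\mu-\sqrt{\mu'})^2)$.

Indeed, the respective values of $\log\mathbb E_Q(dP/dQ)^b$ are
$$\tfrac12b(b-1)w^\top C^{-1}w,$$
$$\frac{b(b-1)w^2}{2(1+(1-b)v)}+\frac{1-b}2\log(1+v)-\frac12\log(1+(1-b)v),$$
$$\mu'\big[(\mu/\mu')^b-1-b(\mu/\mu'-1)\big].$$
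In the last two expressions the first-order terms in $v$ and in $\mu/\mu'-1$ cancel, and Taylor's theorem gives the bounds.

## B. Interactive Model

### B.1. Privacy Guarantee

*Proof of Theorem 3.* Fix a data set, an index $i$, and a user, who may be assumed deterministic. The *transcript* lists all answers and Poisson draws in order. We modify the algorithm in three stages.

1. Delete $a_{it}$ from the first sum in every answer.
2. For each block length in turn, delete the terms $g_{I,i}a_{it}$ for blocks of that length.
3. For $j\ne i$, draw $N_{I,j}$ using scores computed without row $i$. Continue to draw $N_{I,i}$ using scores computed with row $i$, until $i$ retires.

There are $\log_2T+3\le L$ steps in all. After the last, the law of the answers does not depend on record $i$.

We show that consecutive transcripts are $(\epsilon',5Te^{-L})$-close, where $\epsilon'=\epsilon/(2L)$. Neighboring data sets are then joined by at most $2L$ steps. This proves the theorem, because $2Le\cdot5Te^{-L}\le\delta$. For Lemma 10 we have $\alpha=4L^2/\epsilon$, and each step may cost $\epsilon^2/(16L^3)$. Any total cost $O(\kappa L^5)$ meets this bound when $c_0$ is small.

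**The scores of row $i$.** Let $\tau\le T$ be the last round with $i\in R_\tau$. Let $\mathcal E$ be the event
$$\sum_{I\text{ ending before }\tau}(r^I_i)^2\le1.$$
The indicator that $i$ has survived, times the exponential of its accumulated Poisson means, is a martingale of mean one. Hence $\mathcal E$ fails with probability at most $e^{-L}$. This holds in every modified process, even after fixing any of the Gaussians.

**Whitening the answers.** For a dyadic block $J$ and $t\in J$, put $b_t=a_{it}\mathbf 1[i\in R_t]$ and
$$U_t=\sum_{I:\,t\in I\subseteq J}\Big(\sum_{j\in R_t\setminus\{i\}}g_{I,j}a_{jt}+\sqrt\lambda\,\xi_{I,t}\Big).$$
In stages 1 and 2, subtracting known terms from $n\hat f_t$ will leave $U_t+gb_t$ for a scalar $g$.

Given a transcript, let $C_J$ be the covariance that $U$ would have if its coefficients were fixed in advance. Write $C_J=FF^\top$ for its Cholesky factorization, and put
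$$\eta=F^{-1}(U+gb),\qquad\beta=F^{-1}b,\qquad V_J=\|\beta\|^2=b^\top C_J^{-1}b.$$
The coefficients of $U_t$, row $t$ of $F$, and $\beta_t$ are all determined by the transcript before round $t$. The Poisson draws depend on the Gaussians only through the transcript. So conditioning on the past conditions the Gaussians on linear equations and nothing else. Consequently, given $g$ and the past,
$$\eta_t\sim N(g\beta_t,1). \tag{3}$$

We now bound $V_J$ on $\mathcal E$. If $J$ starts after $\tau$, then $V_J=0$.

Suppose $J$ ends before $\tau$. Then $r_i^J\le1$. Every row used to compute $r^J$ was present throughout $J$, so the noise of block $J$ alone has covariance dominating the matrix in Lemma 2(c). Thus
$$V_J\le6\kappa r_i^J. \tag{4}$$

Suppose $\tau\in J$. Partition $J\cap[1,\tau-1]$ into at most $\log_2T$ dyadic blocks, and the rest of $J$ into singletons. The noise of these parts has a block-diagonal covariance dominated by $C_J$. Applying the preceding bound to each part before $\tau$ gives
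$$V_J\le6\kappa\log_2T+1/\lambda\le7\kappa L. \tag{5}$$

**Stage 1.** Fix all $g_{I,i}$. It suffices to prove closeness for each fixed value. Take $J=[T]$. The two processes have $g=1$ and $g=0$. By (3), (C1) and (5), the total cost on $\mathcal E$ is at most $7\kappa L$.

**Stage 2.** Consider one block length. Fix $g_{I,i}$ for all other lengths, and all Gaussians belonging to longer blocks. The blocks $J$ of the chosen length then use disjoint sets of fresh Gaussians. In each such block, one process has $g=g_{J,i}\sim N(0,1)$ and the other has $g=0$.

Within $J$, put $M_t=\sum_{t'<t}\beta_{t'}\eta_{t'}$ and $V_t=\sum_{t'<t}\beta_{t'}^2$. In the first process, the posterior of $g$ before round $t$ is Gaussian with mean $M_t/(1+V_t)$ and variance $1/(1+V_t)$. The two conditional laws of $\eta_t$ are therefore
$$N\Big(\frac{\beta_tM_t}{1+V_t},\ 1+\frac{\beta_t^2}{1+V_t}\Big)\quad\text{and}\quad N(0,1).$$
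On $\mathcal E$ we have $\beta_t^2\le7\kappa L\le1/(4\alpha)$. By (C2), the cost is $O(\beta_t^2M_t^2+\beta_t^4)$.

In either process, given $g$, the sequence $M'_t=M_t-gV_t$ has centered conditionally Gaussian increments. Averaging the martingales $\exp(\theta M'_t-\theta^2V_t/2)$ over $\theta\sim N(0,T)$ shows that
$$(1+TV_t)^{-1/2}\exp\Big(\frac{M_t'^2}{2(V_t+1/T)}\Big)$$
is a martingale of mean one. It ever exceeds $e^L$ with probability at most $e^{-L}$. Also, $g^2\le2L$ except with probability $2e^{-L}$.

Take a union bound over the at most $T$ blocks. On $\mathcal E$, outside an event of probability $3Te^{-L}$, we get $M_t^2\le10L(V_J+1/T)$ in every block. By (4), (5) and the definition of $\mathcal E$, the total cost is
$$O(L)\sum_J\Big(V_J^2+\frac{V_J}T\Big)\le O(L)\big(36\kappa^2+49\kappa^2L^2+7\kappa L\big)=O(\kappa L^2).$$

**Stage 3.** Given the past, the answers have the same law in both processes, and so do the draws $N_{I,i}$. The other draws differ only for blocks ending by round $\tau$. Zero rows have score zero in both processes. For the other rows, Lemma 2(b) verifies the hypothesis of (C3), since $12\alpha\sqrt\kappa L^{3/2}\le1$. The cost of block $I$ is thus
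$$O\big(L\|r^I_{-i}-(r^I)'\|^2\big)=O\big(\kappa L^2(r_i^I)^2\big).$$
At most $L$ blocks end at $\tau$, and each has $r_i^I\le L$. On $\mathcal E$, the total cost is $O(\kappa L^2(1+L^3))=O(\kappa L^5)$.

Lemma 10 now applies to every step. □

### B.2. Utility Guarantee

*Proof of Theorem 4.* The lengths of all dyadic blocks sum to at most $LT$. By Lemma 2(e), along every transcript the Poisson means sum to at most
$$B=\frac{4\gamma^2TL^3}{\kappa^2\lambda}=\frac{4L^3(\gamma^2T)^{1/3}}\kappa.$$
A Poisson variable $N$ of mean $\mu$ satisfies $\mathbb Ee^{N-(e-1)\mu}=1$. Applying this successively, at most $2B+L$ rows retire, except with probability $e^{-L}$.

By Gaussian concentration and a union bound, except with probability $8nTLe^{-L}$, all $g_{I,j}$ and $\xi_{I,t}$ are at most $\sqrt{2L}$ in absolute value, and every block satisfies
$$\Big\|\sum_{j=1}^ng_{I,j}y_ju(x_j)\Big\|\le\sqrt{\gamma n}\,(1+\sqrt{2L}).$$
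This last bound gives $|\sum_{j\le n}g_{I,j}y_js(x_j,z)|=O(\gamma\sqrt{nL})$ simultaneously for all $z$, so it covers adaptive test points. Accounting separately for the retired rows,
$$n|\hat f_t-f(z_t)|\le(2B+L)(1+L\sqrt{2L})+O(L\gamma\sqrt{nL})+L\sqrt{2L\lambda}.$$
Substituting $B$ and $\lambda$ gives the bound. The failure probabilities sum to at most $\delta/n$. □

### B.3. Trained Predictors

*Proof of Corollary 5.* The optimality condition gives $\|w^*\|_\infty\le1/\mu$. We may normalize $\ell(0,y)=0$. On the cube $\|w\|_\infty\le1/\mu$, replacing a record changes its own term in the objective by at most $2/(\mu n)$. It also changes every other prediction by at most $2/(\mu n)$. The two objectives therefore differ by at most $4/(\mu n)$ on the cube. Both are $(\mu/n)$-strongly convex, so their minimizers are within distance $\sqrt8/\mu$.

Compute $\tilde w$ by the $(\epsilon/2,\delta/2)$-private Gaussian mechanism (Dwork & Roth, 2014), which adds noise of standard deviation $O(\sqrt L/\mu)$ to each coordinate of $w^*$. With probability at least $1-\delta/2$, we have $\|\tilde w\|_\infty\le W$ for a fixed $W=O(L/\mu)$. As in B.2, we also have $\sup_z|f_{\tilde w}(z)-f_{w^*}(z)|=\tilde O(\gamma/(\mu\sqrt n))$.

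Run Algorithm 1 with parameters $(\epsilon/2,\delta/2)$ and labels $\tilde w_j/W$, clipped to $[-1,1]$. Multiply its answers by $W$. Composition gives privacy, and Theorem 4 gives accuracy. □

## C. Batch Model

### C.1. Privacy Guarantee

*Proof of Theorem 6.* We compare the algorithm with its run on all rows but $i$, keeping the value of $n$ unchanged. Fix the Gaussians belonging to row $i$. Except with probability $4Le^{-L}$, at every level its score noise is at most $1/4$ in absolute value and $g_i^2\le2L$.

Let the transcript list, level by level, the values $\tilde r_j$ for $j\ne i$ and then $Y_l$. Whether $i\in R_l$ is determined by the earlier transcript. Levels with $i\notin R_l$ cost nothing.

Consider a level with $i\in R_l$, and let $r$ be the scores computed with row $i$. By (C1) and Lemma 2(a,b), the noisy scores cost at most $32L\cdot4\kappa_lL^3=O(\kappa_0L^4)$. Deleting row $i$ moves each score by at most $1/4$. So under both laws, except with probability $2nLe^{-L}$, all such levels satisfy $|\tilde r_j-r_j|\le1/2$ for every $j$.

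The two conditional laws of $Y_l$ are Gaussian with the same covariance,
$$\nu_l\Big(\lambda_lI+\sum_{j\in R_l\setminus\{i\}}e^{-\tilde r_j}a_ja_j^\top\Big).$$
Their means differ by $\big(\mathbf 1[i\notin R_{l+1}]+\sqrt{\nu_l}e^{-\tilde r_i/2}g_i\big)a_i$. By (C1) and Lemma 2(c), the cost is
$$O(\kappa_0r_ie^{r_i})\cdot\big(\mathbf 1[i\notin R_{l+1}]+e^{-\tilde r_i}g_i^2\big)=O(\kappa_0L^2).$$
Here we used that $i\notin R_{l+1}$ implies $r_i\le3/4$.

The total over all levels is $O(\kappa_0L^5)$. Apply Lemma 10 with $\epsilon'=\epsilon/2$, and average over the Gaussians of row $i$. Each of two neighboring data sets then gives a law that is $(\epsilon/2,7nLe^{-L})$-close to the run without row $i$. This implies $(\epsilon,\delta)$-privacy. □

### C.2. Utility Guarantee

*Proof of Theorem 7.* Except with probability $2nLe^{-L}$, all score noises are at most $1/4$ in absolute value. Every $j\in R_{l+1}$ then has $r_j\ge1/4$ at level $l$. Lemma 2(d) gives
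$$\kappa_l|R_{l+1}|/4\le k+\kappa_l|R_{l+1}|/8,$$
so $|R_{l+1}|\le8k/\kappa_l$. In particular, at most $8k/\kappa_0$ rows are omitted from the sum.

Given the noisy scores, each coordinate of the noise in $\sum_lY_l$ is a centered Gaussian. Its variance is at most
$$\sum_l\nu_l\big(e^{1/4}|R_l|+\lambda_l\big)=O(Lk^2/\kappa_0),$$
because $\nu_0|R_0|\le1$ and $\nu_l|R_l|\le16k/\kappa_0$ for $l\ge1$. A union bound over coordinates gives error $O(k/\kappa_0+Lk/\sqrt{\kappa_0})/n$.

For $\mathcal S_\gamma$, the last claim of the theorem follows from (2) and $\|a_j\|\le\sqrt T$. For $\mathcal S_\rho$ it follows from the definition. □

## D. Lower Bounds

*Proof of Theorem 8.* Put $q=\lceil\sqrt m/\gamma\rceil$ for $\mathcal S_\gamma$, and $q=\lceil1/\rho(m)\rceil$ for $\mathcal S_\rho$. In both cases
$$64mq\le\sqrt T. \tag{6}$$
In the first case, use $mq\le m+m^{3/2}/\gamma$ and the definition of $m$. In the second, $m<k(\mathcal S_\rho,T)$ implies $\sqrt T\rho(m)\ge128m$, and $q\le2/\rho(m)$.

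**The instance.** Independently for each $t\in[T]$, draw $o_t$ uniformly from $\{0,\dots,q-1\}$ and $\theta_t$ uniformly from $[0,\pi/2]$. Put $p_t=\sin^2\theta_t$. For $j\in[m]$, draw independent bits $b_{jt}$ of mean $p_t$, and set
$$a_{jt}=\frac{o_t+b_{jt}}{2q}.$$
The test points are $1,\dots,T$. The data set has one record for each of these $m$ rows, and $n-m$ null records whose rows are zero. All labels are $1$.

Every similarity whose rows are copies of these rows or zero belongs to $\mathcal S$, whatever the outcome of the draws.

- The part $o_t/(2q)$ has rank at most one and factorizes with squared norms at most $1/2$. The part $b_{jt}/(2q)$ factorizes through $\mathbb R^m$ with squared norms at most $\sqrt m/(2q)$. For $\mathcal S_\gamma$, concatenating the two gives squared norms at most $\gamma$.
- For $\mathcal S_\rho$, the similarity has rank at most $m$, and it is within $1/(2q)\le\rho(m)$ of a function of rank at most one.

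For part (a), the records are simply the indices $0,\dots,m$, with $0$ as the null record.

**The circuit for part (b).** Encode row $j$ as $e_j\in\{0,1\}^N$, with $N=\mathrm{poly}(n)$. One-way functions give a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{N+3n}$ (Håstad et al., 1999).

For $M\in\mathbb F_2^{3n\times N}$, let $\mathcal C=\{(e,Me):e\in\mathbb F_2^N\}$. A fixed nonzero vector lies in $\mathcal C$ with probability at most $2^{-3n}$ over $M$. So we can fix $M$ such that $\mathcal C$ contains no nonzero difference $G(w)\oplus G(w')$. This binding argument follows Naor (1991).

Draw uniform keys $w_j$, and hardwire $c_j=(e_j,Me_j)\oplus G(w_j)$ into the circuit. On record $(j,w)$ with $j\in[m]$ and test point $t$, the circuit checks whether $c_j\oplus G(w)\in\mathcal C$. If so, it outputs entry $t$ of the decoded row. In all other cases it outputs zero. By the choice of $M$, every successful decoding gives $e_j$, so the similarity is in $\mathcal S$. The $m$ non-null records of the data set are $(j,w_j)$.

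**The symmetric version.** For $\mathcal S_\gamma$, extend $s$ symmetrically to $\mathcal X\sqcup\mathcal Z$, with value zero on pairs from the same side. Define $\phi_\pm=u$ on $\mathcal X$ and $\phi_\pm=\pm v$ on $\mathcal Z$. The kernels $K_\pm=\frac12\langle\phi_\pm(\cdot),\phi_\pm(\cdot)\rangle$ have diagonals at most $\gamma/2$, and their difference is the extension. The rest of the proof applies to it unchanged.

**Accuracy forces correlation.** Suppose the error is at most $m/(8n)$. Let $F_t$ be $2n\hat f_t/m$, clipped to $[0,1]$. Put
$$\sigma_{jt}=\frac{b_{jt}-p_t}{\sqrt{p_t(1-p_t)}},\qquad Z_j=\sum_tF_t\sigma_{jt},\qquad\Psi_t(o,\theta)=\mathbb E[F_t\mid o_t=o,\theta_t=\theta].$$
Differentiating the law of the bits gives
$$\partial_\theta\Psi_t(o,\theta)=2\,\mathbb E\Big[F_t\sum_j\sigma_{jt}\,\Big|\,o_t=o,\theta_t=\theta\Big].$$
The learner's input depends on $(o_t,\theta_t)$ only through the matrix. The parameters $(o,\pi/2)$ and $(o+1,0)$ produce the same column, so $\Psi_t(o,\pi/2)=\Psi_t(o+1,0)$. Accuracy gives $\Psi_t(0,0)\le1/4$ and $\Psi_t(q-1,\pi/2)\ge3/4$. Integrating over $\theta$ and telescoping over $o$,
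$$\sum_j\mathbb EZ_j=\sum_t\frac{\Psi_t(q-1,\pi/2)-\Psi_t(0,0)}{\pi q}\ge\frac T{2\pi q}. \tag{7}$$

**Privacy limits correlation.** Let $Z'_j$ be the same statistic when record $j$ is replaced by a null record. For a fixed instance, the positive part $Z_j^+$ is a function of the output with values in $[0,\sum_t|\sigma_{jt}|]$. Integrating the privacy inequality over its level sets, and using $\mathbb E|\sigma_{jt}|\le1$, gives
$$\mathbb EZ_j\le e\,\mathbb E(Z_j')^++\delta T. \tag{8}$$

In part (a), the learner without record $j$ never sees row $j$. Given all $(o_t,\theta_t)$, the variables $\sigma_{jt}$ are independent of each other and of the output, with mean zero and variance one. Hence $\mathbb E(Z'_j)^+\le\sqrt T$.

In part (b), once record $j$ is removed, the key $w_j$ enters the experiment only through $G(w_j)$. Replace this string by a uniform one, keeping the learner's time limit. Then $c_j$ is independent of row $j$, so the bound $\sqrt T$ holds in the modified experiment.

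To transfer the bound, note that $\mathbb E(Z_j')^2\le T^2$ in the original experiment. Truncating $(Z'_j)^+$ at $T^2$ therefore lowers its expectation by at most one. The truncated statistic is polynomially bounded, and the experiment can be simulated to negligible error in polynomial time. By pseudorandomness, its expectations in the two experiments differ by at most one for large $n$. Thus $\mathbb E(Z'_j)^+\le\sqrt T+2$.

In both parts, (8) and $\delta\le T^{-1/2}$ give $\mathbb EZ_j\le10\sqrt T$. Together with (7), this yields $\sqrt T\le20\pi mq<64mq$, contradicting (6). □
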